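# Maintaining the Mean over Data Stream Windows: A Center Takes Less Memory than Its Cost

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The variance of a data set is the cost of clustering it around one center, and the best center is the mean. The memory needed to approximate this cost over a sliding window is known. We ask how much is needed to maintain an approximately optimal *center*.

For a window of $N$ integers of magnitude at most $R$, we maintain a center whose cost is within a factor $1+\epsilon$ of optimal using $O(\sqrt{\epsilon^{-1}\log(R/\epsilon)}+\log NR)$ bits. Equivalently, we maintain the mean to within $\sqrt\epsilon$ standard deviations. For small $\epsilon$ and $N,R\ge1/\epsilon$, this is optimal among deterministic algorithms.

When distances are raised to a fixed power $z\in(1,2)$, the memory required is $\Theta(\epsilon^{-1/2}(\log R)^{1-1/z})$ bits, provided also that $\epsilon$ is below an inverse polylogarithm of $NR$. This upper bound counts only memory retained between arrivals and has no running-time guarantee. In suitable parameter ranges, a full factor of $\log R$ is necessary for $z>2$, and also for two centers.

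## 1. INTRODUCTION

A sliding window algorithm summarizes the last $N$ elements of a stream in far less space than the elements occupy. Perhaps the most familiar such summary is the moving average. For signed data it cannot be maintained with small relative error in sublinear space [12]. It can be maintained with error proportional to the largest possible data value [5], but that guarantee says little when the window is concentrated in a small part of the range. A more natural unit of error is the standard deviation of the window itself.

Clustering leads to the same unit. Babcock, Datar, Motwani, and O'Callaghan [3] studied two problems over sliding windows, variance and $k$–median, and observed that the first is a one-center version of the second with squared distances. For variance they maintain a *cost*, while for $k$–median they maintain *centers*. This leaves a question between their two problems: how much memory does the center take when $k=1$? If the window has mean $\mu$ and standard deviation $\sigma$, a center $c$ costs $N\sigma^2+N(c-\mu)^2$. So $c$ is within a factor $1+\epsilon$ of optimal exactly when $|c-\mu|\le\sqrt\epsilon\,\sigma$.

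We determine the answer up to a constant factor. Suppose for the moment that the data are integers bounded by $R=N^{\Theta(1)}$, and that $\epsilon$ is small but at least $\max(N^{-1/2},1/R)$. The cost then takes $\Theta(\epsilon^{-1}\log^2N)$ bits [3, 12, 18]. For deterministic algorithms, we show that the center takes
$$\Theta\Big(\sqrt{\epsilon^{-1}\log N}+\log N\Big)\ \text{bits}.$$
In particular, a constant number of machine words suffices for every $\epsilon\ge1/\log N$.

The square root of the logarithm has an informal explanation. The estimator of [3] regards the expired elements of the oldest bucket as typical of that bucket. For a bucket with $n_B$ elements and variance $V_B$, the resulting error in the *sum* is at most $\sqrt{n_BV_B}$. A bucket therefore has to be split only when the product of its share of the window and its share of the variance is large. The former shares add up to one, and the latter add up to a logarithm. The Cauchy–Schwarz inequality then gives about $\sqrt{\epsilon^{-1}\log NR}$ buckets. Most of our work goes into spending only a constant number of bits per bucket, on average, without letting rounding errors accumulate.

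The square root is one case of a more general law. If distances are raised to the power $z\in(1,2]$, the exponent of the logarithm is $1-1/z$. It rises from $0$ near the median to $1/2$ at the mean. Just beyond the mean, it jumps to at least $1$.

### 1.1 Related Work

Datar, Gionis, Indyk, and Motwani [12] introduced exponential histograms and proved lower bounds for sums. Babcock et al. [3] maintained variance in $O(\epsilon^{-2}\log NR)$ words, and Zhang and Guan [18] reduced this to $O(\epsilon^{-1}\log NR)$.

We know of no earlier study of the memory needed for the center alone, but existing techniques give two bounds. Running the histogram of [18] at accuracy $\sqrt\epsilon$ takes $O(\epsilon^{-1/2}\log^2NR)$ bits. Alternatively, $O(\epsilon^{-1}\log NR)$ bits suffice, either by averaging a random sample [2, 14] or by summing exactly over a window with slack [4]. Our bound improves on both. Woodruff, Zhong, and Zhou [16] give sliding window coresets for general $k$ and $z$. These also approximate the cost, so they are subject to its lower bound.

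Ben Basat et al. [5] give tight bounds for sums with error proportional to $R$. The case $z=1$ can be handled by windowed quantiles [1]. Without windows, there is work on sampling for power means [10], on short encodings of coresets [11], and on the memory needed for statistical mean estimation [17].

We borrow several tools. Encoding a function by adaptive bisection is due to Birman and Solomjak [7]; see also [9]. Section 3 uses merge-and-reduce [6] and a sum of online sensitivities in the style of [8, 16]. Our lower bounds use geometrically decreasing scales, as do those of [12, 13].

### 1.2 Model and Summary of Results

The stream consists of integers in $[-R,R]$, where $R\ge2$. *Memory* is the number of bits retained between arrivals, including any clock. Answers are computed from the memory. A randomized algorithm must be correct with probability $2/3$ at each fixed time. The power $z>1$ is fixed, and hidden constants may depend on it.

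For a sequence $X$, let $F_X(c)=\sum_{x\in X}|x-c|^z$ and $\mathrm{OPT}(X)=\min_cF_X(c)$. We omit $X$ when it is the window. As in [3], *variance* means the sum of squared deviations from the mean.

PROBLEM 1 (**Center**). *At every time $t\ge N$, report a real number $c$ with $F(c)\le(1+\epsilon)\mathrm{OPT}$.*

We call such a $c$ *valid*, and write $\Lambda=\log(R/\epsilon)$. Our results are as follows.

- For $z=2$, there is an efficient deterministic algorithm using $O(\sqrt{\Lambda/\epsilon}+\log NR)$ bits (Theorem 1).
- For $1<z<2$, there is a deterministic algorithm using $O(\epsilon^{-1/2}\Lambda^{1-1/z}+\mathrm{polylog}\,NR)$ bits, with unrestricted computation at each step (Theorem 2).
- For $1<z\le2$, small $\epsilon$, and $N,R\ge1/\epsilon$, even randomized algorithms need $\Omega(\epsilon^{-1/2}(\log R)^{1-1/z}+\log R)$ bits. Deterministic ones also need $\Omega(\log N)$ (Theorem 3).
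- In the ranges stated in Theorem 4, powers $z>2$ need $\Omega(\epsilon^{-1/2}\log R)$ bits, and two centers with $z=2$ need $\Omega(\epsilon^{-1}\log R)$.

For the upper bounds it suffices to achieve ratio $1+O(\epsilon)$ when $\epsilon$ is a small power of two. We may also assume $N\ge1/\epsilon$, since repeating every element equally often does not change the valid answers.

### 1.3 Two Elementary Lemmas

Let $\phi(u)=\mathrm{sign}(u)|u|^{z-1}$ and $G_X(c)=\sum_{x\in X}\phi(x-c)$, so that $F_X'=-zG_X$. Put $f(c)=(F(c)/N)^{1/z}$ and $\sigma=\min f$. The function $f$ is 1-Lipschitz. Both lemmas assume $1<z\le2$.

LEMMA 1. *If $|G(c)|\le\gamma Nf(c)^{z-1}$, then $F(c)-\mathrm{OPT}=O(\gamma^2)F(c)$.*

PROOF. Assume $f(c)>0$, and let $c^*$ be optimal. For $y$ between $c$ and $c^*$ we have $F(y)\le F(c)$, so at least half the elements lie within $2f(c)$ of $y$. Hence $F''(y)=\Omega(Nf(c)^{z-2})$, except at finitely many $y$. Integrating gives $|c-c^*|=O(\gamma f(c))$. By convexity, $F(c)-\mathrm{OPT}\le z|G(c)|\,|c-c^*|$. □

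The next lemma removes a small additive error. Throughout, $\rho=\epsilon^3$.

LEMMA 2. *Suppose $f(c)\le(1+O(\epsilon))\sigma+O(\rho)$. Replace $c$ by the nearest integer if that moves it by at most $\epsilon^2$. The result has cost $(1+O(\epsilon))\mathrm{OPT}$.*

PROOF. If $c$ is not replaced, then $f(c)>\epsilon^2$, so the additive term is $O(\epsilon)f(c)$. Otherwise the integer $c'$ satisfies $f(c')\le(1+O(\epsilon))\sigma+O(\epsilon^2)$, which suffices if $\sigma\ge\epsilon$. If $\sigma<\epsilon$, then $f(c')=O(\epsilon)$. Integrality gives $|G(c')|\le F(c')$, and Lemma 1 applies with $\gamma=f(c')$. □

## 2. MAINTAINING THE MEAN OVER SLIDING WINDOWS

In this section $z=2$. We first shorten the window to $\Theta(1/\epsilon)$ elements. We then divide the shortened stream into batches, and store the suffix sums of each batch as a piecewise linear function.

**Reduction:** Cut the stream into groups of $b=\lfloor\epsilon N\rfloor$ elements, and let $n=\lfloor N/b\rfloor-1=\Theta(1/\epsilon)$. When a group is complete, emit the integer $y$ nearest to its mean divided by $\rho$. This takes $O(\log NR+\Lambda)$ bits, and each $y$ has $O(\Lambda)$ bits.

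The last $n$ complete groups lie inside the window and omit fewer than $2b$ of its elements. By Cauchy–Schwarz, their mean is within $O(\sqrt\epsilon\,\sigma)$ of $\mu$. The variance $V$ of the last $n$ emitted integers satisfies $\sqrt V=O(\sqrt n(\sigma/\rho+1))$.

It is therefore enough to estimate the sum of these integers with error $O(1+\sqrt V)$. Multiplying the estimate by $\rho/n$ gives $c$ with $|c-\mu|=O(\sqrt\epsilon\,\sigma+\rho)$, to which Lemma 2 applies.

For the rest of the section, the elements are the emitted integers and the window has length $n$. A *batch* consists of $m=\lceil\sqrt{n\Lambda}\rceil$ consecutive elements. Within a batch, $P(s)$ and $v(s)$ denote the sum and the variance of its last $s$ elements.

**Buffer:** Let the unfinished batch be $y_1,\dots,y_t$, with prefix sums $S_0,\dots,S_t$. Let $g(s)$ be the least of $1,2,4,\dots$ that exceeds every difference $|y_i-y_{i+1}|$ among the last $s$ elements. Thus $g(0)=g(1)=1$. The buffer holds $t$, the sum of squares, and, for each $s$, both $g(s)$ and $S_{t-s}$ rounded down to a multiple of $g(s)$.

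LEMMA 3. *The buffer can be maintained in $O(m+\Lambda)$ bits. It determines a function $\tilde P$ with $|\tilde P(s)-P(s)|\le g(s)\le1+3\sqrt{v(s)}$.*

PROOF. The buffer holds $S_t$ and $S_{t-1}$ exactly. The error bound follows because any two of the last $s$ elements differ by at most $\sqrt{2v(s)}$.

On an arrival, the new values of $g$ are determined by the old ones, $y_t$, and the new element. The power of two attached to a given prefix sum never decreases. Its new rounded value is thus obtained by rounding the old one.

The nondecreasing sequence $\log g(s)$ takes $O(m+\Lambda)$ bits when its increments are written in unary. For $s\ge2$ we have $|S_{t-s}-2S_{t-s+1}+S_{t-s+2}|\le g(s)$. So each rounded sum has $O(1)$ possibilities given the next two. □

**Codes:** For a function $Q$ on an integer interval $I$, let $\mathrm{dev}_Q(I)$ be its largest distance from the linear function that agrees with it at the endpoints. Changing $Q$ by at most $e$ changes this quantity by at most $2e$.

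Call $Q$ *$(U,e)$–tame at scale $\eta$* on an interval if the following holds for all powers of two $\lambda\ge1$ and $h\ge\eta$: any family of non-overlapping subintervals of length at most $\lambda$ with $\mathrm{dev}_Q>h+e$ has at most $\lambda U/h^2$ members.

Let $V(I)$ be the variance of the elements that form the increments of $P$ on $I$. By Cauchy–Schwarz, $\mathrm{dev}_P(I)\le\sqrt{|I|V(I)}$. Since variance is superadditive,
$$P\text{ is }(V(I),0)\text{–tame on }I\text{ at every scale.}\tag{1}$$

Our scales are $\eta_j=8^j$ for $j\ge0$. To *encode* an interval at scale $\eta$, start with any function within $5\eta$ of $P$. Round it to multiples of $\eta$, obtaining $Q$. Bisect the interval recursively for as long as $\mathrm{dev}_Q>33\eta$. Record the tree and the values of $Q$ at its split points.

LEMMA 4. *Given $Q$ at the two endpoints, the code determines $P$ to within $39\eta$. If the interval has length $\ell$ and $P$ is $(U,20\eta)$–tame on it at scale $\eta$, the code has $O(1+\sqrt{\ell U}/\eta)$ bits.*

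PROOF. We have $|Q-P|\le6\eta$, and linear interpolation on a leaf adds at most $33\eta$.

A split interval has $\mathrm{dev}_P>21\eta$. Given its endpoint values, the value at its split point takes $O(\log(\mathrm{dev}_P/\eta))$ bits. We may therefore charge it $O(1)$ bits for each integer $r\ge0$ with $\mathrm{dev}_P>(2^r+20)\eta$.

Put $K=\sqrt{\ell U}/\eta$. Split intervals at depth $d$ have length at most $2\ell/2^d$. By tameness, at most $\min(2^d,\,4K^22^{-d}4^{-r})$ of them are charged for $r$. Summing over $d$ gives $O(K2^{-r})$, and summing over $r$ gives $O(K)$. □

**Sealing a Batch:** We would like to encode position $s$ at a scale near $\sqrt{v(s)}$. The buffer is too coarse to reveal $v(s)$, so we test for tameness instead.

Call $s$ *$j$–admissible* if $g(s)\le5\eta_j$ and $\tilde P$ is $(\eta_j^2,10\eta_j)$–tame on $[0,s]$ at scale $\eta_j$. This property survives decreasing $s$ or increasing $j$. Let $s_j$ be the largest $j$–admissible $s\le m$, and put $s_{-1}=0$. By Lemma 3 and (1),
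$$s>s_j\quad\Longrightarrow\quad v(s)>\eta_j^2.\tag{2}$$

To *seal* a finished batch, encode each interval $[s_{j-1},s_j]$ of positive length at scale $\eta_j$. These intervals are the *pieces* of the batch. Keep also its exact sum and sum of squares.

For a sealed batch $B$, let $V_B$ be its variance, and let $W_B$ be the variance of all later sealed batches taken together. Both are known exactly.

**Algorithm 1 (Insert):** $y$ denotes the new element.

1. Add $y$ to the buffer. If the batch is now finished, seal it and empty the buffer.
2. Discard any batch whose elements have all expired.
3. For each sealed batch $B$, let $j$ be least with $\eta_j^2\ge W_B$. If $B$ has pieces of scale below $\eta_j$, replace them all by one piece encoded at scale $\eta_j$.

Step 3 is legitimate because the old codes have error at most $39\eta_{j-1}\le5\eta_j$. Hence a piece of scale $\eta$ has error at most $39\eta$, however often it has been re-encoded. The algorithm maintains two invariants.

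INVARIANT 1. *Each piece of $B$ has a scale $\eta$ with $\eta^2\ge W_B$, and $P$ is $(U,20\eta)$–tame on it at that scale, where $U=\min(\eta^2,V_B)$. At most two pieces of $B$ share a scale.*

Indeed, a piece of scale $\eta_j$ lies in $[0,s_j]$. Admissibility gives tameness with $U=\eta_j^2$, and (1) gives it with $U=V_B$. Only the first piece of a batch can have been made by Step 3.

INVARIANT 2. *If $s$ lies in a piece of $B$ of scale $\eta$ and is not its left endpoint, then $\eta\le8\max(1,\sqrt{v(s)},\sqrt{W_B})$.*

For an original piece this follows from (2). For a piece made by Step 3, it follows from the minimality of $j$.

**Estimation:** If the window lies within the unfinished batch, use Lemma 3. Otherwise it consists of the last $s\ge1$ elements of a sealed batch $B$, followed by batches whose sums are known exactly. Estimate $P(s)$ from its piece. Both $v(s)$ and $W_B$ are at most $V$, so Invariant 2 bounds the error by $O(1+\sqrt V)$.

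LEMMA 5. *The sealed batches occupy $O(\sqrt{n\Lambda}+\Lambda)$ bits.*

PROOF. Give each batch $O(\Lambda)$ bits for its two exact sums, its list of scales in unary, and the length and endpoint values of its first piece. This totals $O((n/m+1)\Lambda)$.

Consider a later piece, of length $\ell$ and scale $\eta$, whose predecessor has length $\ell'$. Its left endpoint value is within $O(\eta)$ of the predecessor's right endpoint value. Consecutive elements in these two pieces differ by at most $5\eta$. Extending the predecessor's chord therefore predicts the right endpoint value to within $O(\eta\ell(\ell+\ell'))$. So lengths and endpoint values cost an amortized $O(\log(1+\ell))$ bits per piece.

Such a piece is an original one with $j\ge1$, so (2) gives $U\ge\eta^2/64$. Together with Lemma 4, this shows that every piece costs $O(\sqrt{\ell U}/\eta)$ bits beyond the allowance of its batch.

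Fix a scale $\eta$, and let $B$ be the oldest batch that uses it. The variances of the later batches sum to at most $W_B\le\eta^2$. Hence $\sum U/\eta^2\le4$ over the pieces of this scale. There are $O(\Lambda)$ scales, and the pieces have total length at most $n+m$. By Cauchy–Schwarz,
$$\sum_{\text{pieces}}\frac{\sqrt{\ell U}}{\eta}=O\big(\sqrt{(n+m)\Lambda}\big)=O(\sqrt{n\Lambda}+\Lambda).\qquad\square$$

All computations can be done by repeated scans with $O(1)$ registers of $O(\Lambda)$ bits, together with room for a rewritten copy of the structure. A code is evaluated at a point by descending its tree. Tameness is tested by greedy interval selection for each pair $(\lambda,h)$. We have proved the following.

THEOREM 1. *For $z=2$ and $0<\epsilon<1$, Problem 1 has a deterministic algorithm that uses $O(\sqrt{\epsilon^{-1}\log(R/\epsilon)}+\log NR)$ bits, working space included. Its time per element is polynomial in $1/\epsilon$ and $\log NR$.*

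## 3. OTHER POWERS OF THE DISTANCE

Now let $1<z<2$. The center is no longer determined by a few sums. We must approximate the whole function $G_X$ for every suffix $X$, since later arrivals decide where it will be evaluated. We show that the extra variable costs only a constant factor.

Write $q=1-1/z$, $\delta=\sqrt\epsilon$, and $L=\lceil\log NR\rceil$. Let $X^s$ denote the last $s$ elements of $X$. Put
$$H_X(c)=|X|^{1/z}F_X(c)^q.$$
Hölder's inequality gives $H_X+H_Y\le H_{XY}$. Inequalities between such functions are meant for all $c$.

### 3.1 Short Labels for Sequences

Let $a$ be the smallest element of $X$ that minimizes $F_X$ among the elements of $X$. Considering the element nearest the optimum shows that $F_X(a)\le2^z\mathrm{OPT}(X)$. Let $U$ be $F_X(a)$ rounded up to a power of two, or zero if $F_X(a)=0$.

We call $(|X|,a,U)$ the *profile* of $X$. It has $O(L)$ bits. From $|u+u'|^z\le2(|u|^z+|u'|^z)$ we get
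$$F_X(c)=\Theta\big(U+|X|\,|c-a|^z\big).\tag{3}$$

LEMMA 6. *There is a constant $\beta<1$ for which sequences of length at most $N$ can be given labels of two kinds, each containing the profile.*

*(a) For $\gamma>0$, a **suffix label** has $O(1/\gamma+L)$ bits. If $X$ and $Z$ have the same one, then $|G_{X^s}-G_{Z^s}|\le\gamma H_X$ for all $s$.*

*(b) For $0<\gamma\le1$, a **total label** has $O(\gamma^{-\beta}+L)$ bits. If $X$ and $Z$ have the same one, then $|G_X-G_Z|\le\gamma H_X$ and $F_Z\le(1+\gamma)F_X$.*

PROOF. We may assume $\gamma\le1$, and it suffices to obtain errors $O(\gamma)$. If $U=0$, the profile determines $X$. Otherwise shift and scale so that $a=0$ and $U=\ell=|X|$. Then $H_X(c)=\Theta(\ell(1+|c|)^{z-1})$.

Give each element $x$ the weight $w=\max(1,|x|)^{z-1}$, so that
$$\sum w\le\sum w^{1/q}\le2\ell.$$
Divide the elements into four classes, according to their sign and whether $|x|\le1$. Put $u=|x|$ if $|x|\le1$, and $u=1/|x|$ otherwise. Within a class,
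$$\phi(x-c)=w\,\psi(u),\qquad\psi(u)=\phi(p+p'u),$$
where $p$ and $p'$ depend only on $c$ and the class, and $|p|,|p'|\le1+|c|$.

Expand $\psi$ on $[0,1]$ by successive dyadic linear interpolation (the Faber–Schauder series). Level $0$ consists of the functions $u$ and $1-u$. Level $k\ge1$ consists of $2^{k-1}$ tents of height one with non-overlapping supports.

The coefficient of a tent is half the difference of two consecutive increments of $\psi$ on the grid of step $2^{-k}$. These increments have one sign, are unimodal in absolute value, and are at most $2(|p'|2^{-k})^{z-1}$ in absolute value. So the absolute values of the level-$k$ coefficients sum to
$$O\big((1+|c|)^{z-1}2^{-k(z-1)}\big).\tag{4}$$
The same bound holds at level $0$.

Suppose that $T$ suffix lengths, called *cuts*, have been chosen. Let $\tau_k=\gamma\ell\,2^{k(z-1)/2}$. For each class, cut, and level-$k$ function $e$, record $\lfloor\tau_k^{-1}\sum w\,e(u)\rfloor$. The sum is over the elements of that class in that suffix. By (4), equal records imply that the values of $G$ at each cut agree to within $O(\gamma H_X)$.

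For a fixed class and level, the increments of the record between cuts are at most $2^{k+1}T$ nonnegative integers. Their sum is at most $M_k=\lfloor2\gamma^{-1}2^{-k(z-1)/2}\rfloor$. The logarithm of the number of possible records is therefore at most
$$4\sum_{k\ge0}\log\binom{M_k+2^{k+1}T}{M_k}.\tag{5}$$

For (b), use the single cut $\ell$. Only $O(\log(2/\gamma))$ terms of (5) are nonzero. Each is $O(\min(M_k,2^{k+1})\log(2/\gamma))$, and the minimum is $O(\gamma^{-2/(z+1)})$. Thus any $\beta\in(2/(z+1),1)$ works. Record also $F_X(0)$ to within $\gamma\ell$. Integrating the bound on $G_X-G_Z$ gives $|F_X-F_Z|=O(\gamma\ell(1+|c|)^z)=O(\gamma F_X)$.

For (a), bisect the sequence recursively, splitting every interval that has at least two elements and weight above $\gamma\ell$. A split interval at depth $d$ has length at most $2\ell/2^d$. By Hölder's inequality, its share of $\sum w^{1/q}$ is at least $\gamma\ell(\gamma2^{d-1})^{1/(z-1)}$. The number of such intervals is therefore
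$$O\big(\min(2^d,\ \gamma^{-1}(\gamma2^d)^{-1/(z-1)})\big),$$
which sums over $d$ to $O(1/\gamma)$.

Record this tree, and take its leaf boundaries as the cuts. With $T=O(1/\gamma)$, the sum (5) is $O(\sum_k(k+1)M_k)=O(1/\gamma)$. A suffix that does not start at a cut differs from one that does by weight at most $\gamma\ell$. Since $|\phi(x-c)|\le w(1+|c|)^{z-1}$, this adds $O(\gamma H_X)$ to the error. □

The *representative* of a label is the lexicographically first sequence that has it.

Next, consider a sequence of length at most $2N$ cut into pieces, and fix a *floor* $\theta\ge0$. For a piece $P$, let $Y_P$ consist of all newer elements. The *sensitivity* $\omega_P$ is the least $\omega\le1$ with $F_P\le\omega(\theta+F_{Y_P})$, or $1$ if there is none.

LEMMA 7. *If $\theta=0$, the sensitivities sum to $O(L)$. If $\theta=N\rho^z$, the sensitivities of the pieces with $|Y_P|\ge\epsilon N$ sum to $O(\Lambda)$.*

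PROOF. Group the pieces by the integer parts of $\log|Y_P|$ and $\log(\theta+\mathrm{OPT}(Y_P))$, treating a zero argument as a separate value. Both quantities are monotone along the sequence, and a nonzero optimum is at least $1/2$. So the two cases have $O(L)$ and $O(\Lambda)$ groups, respectively.

Fix a group. Let $Y$ consist of the elements newer than its oldest piece, and let $c^*$ be optimal for $Y$. Every other piece $P$ of the group lies in $Y$. For such a piece, $|Y|\le2|Y_P|$ and $\theta+\mathrm{OPT}(Y)\le2(\theta+F_{Y_P}(c))$. Hence
$$|Y|\,|c-c^*|^z=O\big(F_{Y_P}(c)+F_{Y_P}(c^*)\big)=O\big(\theta+F_{Y_P}(c)\big).$$
Since $F_P(c)\le2F_P(c^*)+2|P|\,|c-c^*|^z$, we obtain
$$\omega_P=O\left(\frac{F_P(c^*)}{\theta+\mathrm{OPT}(Y)}+\frac{|P|}{|Y|}\right),$$
reading $0/0$ as $0$. These bounds sum to $O(1)$, and the oldest piece contributes at most $1$. □

**Standard Pieces:** Cut a sequence starting from its newest end. At each step take the longest nonempty $P$ with $F_P\le F_{Y_P}/L$, or a single element if there is no such $P$. The union of two consecutive pieces has sensitivity above $1/L$ with floor zero. By Lemma 7, there are $O(L^2)$ pieces.

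### 3.2 The Algorithm

Put $\kappa=(1-\beta)/2$. Batches now have length $b$, a power of two in $(\delta^\kappa N/2,\delta^\kappa N]$. They are short enough that the unfinished batch can afford polylogarithmic overhead.

LEMMA 8. *Using $O(L^5(\delta^{-1+\kappa/z}+\delta^{-\beta}))$ bits, one can maintain for the unfinished batch $X$ a substitute $Z$ of the same length, such that for all $s$,*
$$F_{Z^s}=O(F_{X^s}),\qquad|G_{Z^s}-G_{X^s}|=O\big(\delta N^{1/z}F_{X^s}^q\big),\qquad|G_Z-G_X|=O(\delta H_X).$$

PROOF. Let $\gamma_1=\delta(N/b)^{1/z}/L$ and $\gamma_2=\delta/L^2$. Label a sequence by listing, for each of its standard pieces, the suffix label at accuracy $\gamma_1$ and the total label at accuracy $\gamma_2$.

A suffix consists of whole pieces and possibly a proper part of one piece $P$, in which case $F_P\le F_{Y_P}/L$. Replacing a sequence of length at most $b$ by its representative therefore has three effects:

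- The cost $F$ of each suffix grows by a factor of at most $(1+\gamma_2)(1+1/L)\le1+3/L$.
- The function $G$ of each suffix changes by at most $(\gamma_1+\gamma_2)b^{1/z}F^q\le2(\delta/L)N^{1/z}F^q$, where $F$ is the cost of that suffix.
- The function $G$ of the whole sequence changes by at most $\gamma_2H$.

Keep at most one labelled block of each length $2^i$. When there are two, concatenate their representatives and label the result. The substitute is the concatenation of the current representatives.

There are at most $L$ levels, so costs grow by a factor of at most $e^3$. By superadditivity of $H$, the error for a whole block after $i$ levels is $O(i\gamma_2H)=O(\delta H/L)$.

At each level, a suffix inherits the suffix error of one half and possibly the whole-block error of the other. It also incurs one new replacement error. Its error thus increases by $O(\delta/L)N^{1/z}F^q$ per level. Concatenating the current blocks adds only whole-block errors. This proves the three bounds.

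We store $O(L^3)$ labels of pieces, each of $O(1/\gamma_1+\gamma_2^{-\beta}+L)$ bits. □

**Data Structure:** When a batch is finished, cut its substitute into standard pieces. These pieces are never combined. For each, store its total label at accuracy $\delta$, and a suffix label whose accuracy varies with time.

Sensitivities now refer to the sequence of all stored pieces, with floor $\theta=N\rho^z$. Let $\tilde\omega_P$ be the sensitivity computed after replacing the cost of every piece by the expression in (3). Then $\tilde\omega_P=\Theta(\omega_P)$, and $\tilde\omega_P$ is positive and never increases. Let $\gamma_P$ be the largest power of two not exceeding
$$\delta\,(N/|P|)^{1/z}\,\tilde\omega_P^{-q}.$$

**Algorithm 2 (Insert):** $x$ denotes the new element.

1. Add $x$ to the unfinished batch by Lemma 8. If the batch is finished, store its pieces, with suffix labels at accuracy $\gamma_P$.
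2. Discard the pieces that have expired completely.
3. For each piece whose $\gamma_P$ has increased, take the representative of its suffix label and relabel that sequence at the new accuracy.

INVARIANT 3. *If $Z$ is the representative of the suffix label stored for $P$, then $|G_{Z^s}-G_{P^s}|=O(\gamma_PH_P)$ for all $s$.*

Relabelling preserves the profile, so every representative of $P$ has $H=\Theta(H_P)$, by (3). The successive accuracies are distinct powers of two, so the errors form a geometric series.

**Estimation:** Assemble a sequence of length $N$ from three parts:

- for a partly expired piece, if there is one, the appropriate suffix of the representative of its suffix label;
- for each other piece, the representative of its total label;
- the substitute for the unfinished batch.

Let $c$ be the optimal center of this sequence. Its function $G$ vanishes at $c$.

A partly expired piece $P$ has at least two elements, so $F_P\le\omega_P(\theta+F_{Y_P})$. By Invariant 3, it contributes error $O(\delta N^{1/z}(\theta+F_{Y_P})^q)$. The whole pieces contribute at most $\delta\sum H_P$. Lemma 8 bounds the errors made in passing to substitutes, and bounds their costs by $O(F)$. Adding these errors with the superadditivity of $H$, we find that the true window satisfies
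$$|G(c)|=O\big(\delta N^{1/z}(\theta+F(c))^q\big)=O\big(\delta N(f(c)+\rho)^{z-1}\big).$$
Either $f(c)\le\rho$, or Lemma 1 applies with $\gamma=O(\delta)$. In both cases Lemma 2 gives the answer.

**Memory:** There are $O(\delta^{-\kappa}L^2)$ pieces. Apart from the terms $1/\gamma_P$, their labels take $O(\delta^{-\kappa-\beta}L^3)$ bits. Over the newest finished batch, $\sum1/\gamma_P=O(\delta^{-1+\kappa/z}L^2)$.

Every other piece has $|Y_P|\ge b\ge\epsilon N$. For these pieces, Hölder's inequality and Lemma 7 give
$$\sum_P\frac1{\gamma_P}=O\Big(\frac1\delta\Big)\Big(\sum_P\frac{|P|}N\Big)^{1/z}\Big(\sum_P\omega_P\Big)^q=O(\Lambda^q/\delta).$$
All remaining terms, including those of Lemma 8, are $O(\delta^{-\beta'}L^5)$ for a constant $\beta'<1$. By Young's inequality, this is $O(1/\delta+L^{5/(1-\beta')})$.

THEOREM 2. *For each $z\in(1,2)$ there is a constant $C$ such that, for $0<\epsilon<1$, Problem 1 has a deterministic algorithm retaining*
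$$O\big(\epsilon^{-1/2}(\log(R/\epsilon))^{1-1/z}+\log^CNR\big)$$
*bits between arrivals. No bound is claimed on its time or working space.*

## 4. LOWER BOUNDS

We use the one-way lower bound for indexing [15], in the following standard form. Alice holds a uniformly random bit string, and Bob holds an independent uniformly random index. If one message from Alice lets Bob recover that bit with probability at least $3/5$, its length is linear in that of the string, even with shared randomness.

**Encoding:** Alice's stream consists of $J$ *stretches* with amplitudes $A_J>\dots>A_1$, the largest first. Each stretch has $M$ *cells*. A cell of stretch $j$ consists of $w$ copies of $A_j$ and $w$ copies of $-A_j$, and one bit determines which half comes first. We always have $2wMJ\le N$.

Alice sends the memory of the algorithm. Bob appends elements until the window begins in the middle of the cell he wants. As a multiset, the window is then a multiset $S$ known to Bob, together with $w$ copies of either $A_j$ or $-A_j$. If no answer is valid for both possibilities, he learns the bit, and the algorithm needs $\Omega(JM)$ bits.

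THEOREM 3. *Fix $z\in(1,2]$. If $\epsilon$ is sufficiently small and $N,R\ge1/\epsilon$, every randomized algorithm for Problem 1 uses $\Omega(\epsilon^{-1/2}(\log R)^{1-1/z}+\log R)$ bits. Every deterministic algorithm also uses $\Omega(\log N)$ bits.*

PROOF. On a constant window, the only valid answer is that constant. This gives $\Omega(\log R)$.

For the deterministic bound, feed $N$ ones and then zeros. The answer $0$ is invalid during the first $N/4$ zeros, but it is the only valid answer after $N$ of them. So no state can repeat during the first $N/4$ zeros.

For the main term, choose a small constant $\alpha$, a large constant $C_0$, and then a small constant $c_0$. Set
$$J=\lfloor c_0\min(\log R,\epsilon^{-z/2})\rfloor.$$
Let $D$ be the least power of four with $D\ge4J^{1/z}$, and put
$$A_j=D4^j,\qquad w=\lceil C_0\sqrt\epsilon\,N/D^{z-1}\rceil,\qquad M=\lfloor\alpha N/(2wJ)\rfloor.$$
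Our assumptions ensure that $A_J\le R$ and that all the quantities being rounded are at least one. Hence $JM=\Omega(\epsilon^{-1/2}J^{1-1/z})$. This is the desired bound when $\log R\le\epsilon^{-z/2}$. Otherwise the desired bound already follows from $\Omega(\log R)$.

For a cell in stretch $j$, Bob appends $4^j$ and $3\cdot4^j$ alternately. Divide all values by $4^j$. The window now has no value in $(1,3)$. It contains at least $(1-\alpha)N$ appended elements, and $w$ unpaired copies of $\pm D$. Write $F_\pm$, $G_\pm$, and $c_\pm$ for the two possible functions $F$ and $G$ and their optimal centers.

The appended elements contribute $\Omega(N)$ to $G_\pm(3/2)$ and $-\Omega(N)$ to $G_\pm(5/2)$. For $c\in[1,3]$, each pair of opposite values contributes $O(1)$, because $|\phi(u)-\phi(u')|\le2|u-u'|^{z-1}$. Whole cells thus contribute $O(\alpha N)$. The half cell contributes $O(C_0\sqrt\epsilon N)$. For small $\alpha$ and $\epsilon$, it follows that $c_\pm\in[3/2,5/2]$.

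On $[5/4,11/4]$ we have $F_\pm''=\Theta(N)$. Each stretch has at most $N/J$ elements, the amplitudes decrease geometrically, and $D^z=O(J)$. So $F_\pm(2)=O(N)$. By convexity, a valid answer lies within $O(\sqrt\epsilon)$ of the corresponding $c_\pm$. None of these constants depends on $C_0$.

On the other hand, for $c\in[1,3]$,
$$G_+(c)-G_-(c)=w\big(\phi(D-c)+\phi(D+c)\big)\ge wD^{z-1}\ge C_0\sqrt\epsilon\,N.$$
Hence $c_+-c_-=\Omega(C_0\sqrt\epsilon)$. For large $C_0$, no answer is valid for both windows. □

COROLLARY 1. *Let $\epsilon$ be sufficiently small and $N,R\ge1/\epsilon$. For $z=2$, the deterministic memory complexity of Problem 1 is*
$$\Theta\big(\sqrt{\epsilon^{-1}\log R}+\log NR\big).$$
*For $1<z<2$, suppose also that $\epsilon\le(\log NR)^{-2C}$, with $C$ as in Theorem 2. Then both the deterministic and the randomized complexity are $\Theta(\epsilon^{-1/2}(\log R)^{1-1/z})$.*

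The same encoding shows where the savings end.

THEOREM 4. *Let $\epsilon$ be sufficiently small and $R$ sufficiently large.*

*(a) For fixed $z>2$, if $\log R\le\epsilon^{1-z/2}$ and $N\ge\epsilon^{-1/2}\log R$, Problem 1 needs $\Omega(\epsilon^{-1/2}\log R)$ bits.*

*(b) There is a constant $C_1$ such that, if $N\ge C_1\epsilon^{-1}\log R$, maintaining two centers whose 2–means cost is within a factor $1+\epsilon$ of optimal needs $\Omega(\epsilon^{-1}\log R)$ bits.*

*Both bounds hold for randomized algorithms.*

PROOF. In both parts Bob appends zeros, and we scale the amplitude of his cell to one.

(a) Take $A_j=4^j$, $J=\lfloor\log_4R\rfloor$, $M=\lfloor1/(C_0\sqrt\epsilon)\rfloor$, and $w=\lfloor N/(2JM)\rfloor$. A stretch has length $\ell=2wM\ge N/(2J)$. Both $F_\pm(0)$ and $\sum|x|^{z-2}$ are $O(\ell)$, the latter because $z>2$. Taylor's theorem gives
$$F_+(\sqrt\epsilon)\le F_+(0)-zw\sqrt\epsilon+O(\ell\epsilon+N\epsilon^{z/2}).$$
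The last term is $O(\ell\epsilon)$, whereas $w\sqrt\epsilon\ge C_0\ell\epsilon/2$. For large $C_0$, zero is therefore invalid. By convexity, every valid answer for $F_+$ is positive. By symmetry, every valid answer for $F_-$ is negative.

(b) Take $A_j=1000^j$, $J=\lfloor\log_{1000}R\rfloor$, $M=2\lfloor1/(6\epsilon)\rfloor$, and $w=1$. Only the older half of each stretch carries Alice's bits.

The multiset $S$ is symmetric. It has $r\in[M/2,M]$ copies each of $1$ and $-1$, at least $1000r$ zeros, and other elements whose squares sum to at most $0.01r$. The centers $\{0,1\}$ show that its optimal cost $K$ is at most $1.01r$.

Any pair of centers costing at most $5r$ on $S$ has a center within $0.1$ of zero. It therefore leaves one of $\pm1$ at distance at least $0.9$ from both centers. An optimal pair for $S$ must come within $1/2$ of the other, or it would cost at least $1.06r$.

By symmetry, both windows have optimal cost at most $K+1/4\le1.3r$. A pair valid for both would cost at least $K+0.81$ on one of them. Its excess would be at least $0.56>1.3\epsilon r$, a contradiction. □

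## 5. CONCLUSIONS AND OPEN PROBLEMS

Over a sliding window, one good center takes much less memory than an estimate of its cost. In the ranges of Corollary 1, its memory complexity is determined up to a constant factor for every power in $(1,2]$, and it involves a fractional power of $\log R$.

Several questions remain. For $1<z<2$, we do not know whether an efficient algorithm attains the optimal memory, or what the right additive term is. For $z>2$ and for two centers we have given only lower bounds. Finally, our constants deteriorate as $z$ approaches $1$, and we leave open the exact bit complexity of the 1–median.
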